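# Optimal Allocation in a Discrete-Time Exponential Bandit Problem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who discounts an infinite future divides each period between a safe arm and a risky arm. A bad risky arm never produces a breakthrough, while a good one fails to do so with a probability that decays exponentially in the time it receives. Hu and Zou (2024a) characterize the optimal plan for priors strictly between an explicit threshold and one. Absent a breakthrough, exploration never stops. After finitely many full-time periods, possibly none, it decreases strictly to zero according to an explicit recursion, and the posterior tends to the threshold. We give a short, self-contained proof of this theorem. Every allocation, interior or not, is the same nondecreasing function of one auxiliary variable, and a single inequality shows that this variable falls over time. The proof does not need the second of the two original assumptions. The same variable also yields uniqueness of the optimal plan.

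**Keywords:** exponential bandit; divisible effort; discrete time; perpetual experimentation.

## 1 Introduction

This paper concerns an agent who can spend any fraction of each period on a project that may be impossible. Time spent on it costs him safe income, and each failure makes him more pessimistic. The question is how much time he should devote to the project, and whether he should ever abandon it.

In the continuous-time model of Keller, Rady, and Cripps (2005), a single agent works full time until his belief reaches a cutoff, and then quits. Hu and Zou (2024a) find a different answer in discrete time with divisible effort. By their main theorem (their Proposition 2), an uncertain agent whose prior exceeds a threshold reduces his effort toward zero but never quits. Hu and Zou (2024b) treat both the action and the posterior as state variables, and Hu and Zou (2025) study teams.[^1] Benkert and Letina (2025) obtain never-ending search in a different model, with a continuum of projects of increasing cost.

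The proof in Hu and Zou (2024a) first transforms the Bellman equation and then uses three separate arguments. Stopping is excluded by means of a belief cutoff for experimentation. The full-time periods are ordered under an additional restriction on the parameters. The interior allocations are ordered by backward induction from an inequality posited at a distant date.

Our contribution is a change of variable that makes these distinctions unnecessary. We take the scaled future loss conditional on the arm being good and subtract the *end-of-period* odds that it is bad. The difference $w_t$ determines the allocation through a fixed nondecreasing function. It also obeys one recursion, which holds at both corners as well as in the interior (Lemma 1). Subtracting two consecutive instances of the recursion shows that $w_t$ never rises, which orders all the allocations at once. A last trial is then impossible, because it would have the same $w_t$ as the idle period after it. The proof uses no value function, no cutoff property, no backward induction, and no additional restriction on the parameters.

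Several ingredients are borrowed. The expansion of the payoff as a series of losses and the conditional future loss, with its recursion and first-order condition, are due to Hu and Zou (2024a). We derive what we need of them in a few lines. Working with odds is standard (e.g., Keller, Rady, and Cripps 2005), and the monotonicity step is the usual contraction estimate for discounted problems (Blackwell 1965). Both Hu and Zou (2024a) and Benkert and Letina (2025) exclude stopping by examining a supposed last trial. What we add is the variable $w_t$, its recursion across all three regimes, and the resulting proof.

[^1]: We know these two later papers only through their abstracts. Our comparison of proofs, and all numbered references to Hu and Zou's results, concern the February 2024 paper.

## 2 The Model

The model is that of Hu and Zou (2024a). In period $t=1,2,\ldots$, the agent gives a fraction $a_t\in[0,1]$ of his time to the risky arm and earns $(1-a_t)\ell$ from the safe arm, where $\ell>0$. He discounts by $\delta\in(0,1)$. A good risky arm produces a breakthrough in period $t$ with probability $1-e^{-\lambda a_t}$, where $\lambda>0$. A bad one never does. A breakthrough ends the problem and is worth $G=\gamma\ell/(1-\delta)$ as of the next period, where $\gamma>1$.

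Let $\pi_0\in(0,1)$ be the prior probability that the arm is good, and $\pi_t$ the posterior after $t$ periods without a breakthrough. In terms of the odds $r_t=(1-\pi_t)/\pi_t$ that the arm is bad, Bayes' rule reads

$$
r_t=r_{t-1}e^{\lambda a_t}. \tag{1}
$$

We impose one assumption.

**Assumption 1** $\ \pi_{\min}<\pi_0<1$, *where* $\pi_{\min}=\dfrac{1-\delta}{\delta\lambda(\gamma-1)}$.

## 3 The Bandit Problem

Decisions are needed only while no breakthrough has occurred, so a plan is a sequence $\mathbf a=(a_t)_{t\ge1}$ in $[0,1]$. Period $t$ begins without a breakthrough with probability

$$
1-\pi_0+\pi_0e^{-\lambda(a_1+\cdots+a_{t-1})}=(1-\pi_0)\left(1+\frac1{r_{t-1}}\right).
$$

In that event the agent earns $(1-a_t)\ell$ rather than $\gamma\ell$, the flow equivalent of $G$. His expected discounted payoff is therefore $G-(1-\pi_0)\ell\,C(\mathbf a)$, where

$$
C(\mathbf a)=\sum_{t=1}^{\infty}\delta^{t-1}\left(1+\frac1{r_{t-1}}\right)(\gamma-1+a_t). \tag{2}
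$$

An optimal plan is a minimizer of $C$. One exists: since $r_t\ge r_0$, the series converges uniformly, so $C$ is continuous on the compact product space $[0,1]^{\mathbb N}$. By (2), the part of an optimal plan from period $t$ onward is optimal for the prior $\pi_{t-1}$. Optimality at the outset thus agrees with optimality in every period.

## 4 Simplifying the Problem

Fix any optimal plan $\boldsymbol\alpha=(\alpha_t)_{t\ge1}$, with odds $(r_t)$. For $t\geq1$, define

$$
K_t=\lambda\sum_{j=1}^{\infty}\delta^{j}\,\frac{r_t}{r_{t+j-1}}\,(\gamma-1+\alpha_{t+j}),
\qquad w_t=K_t-r_t. \tag{3}
$$

Up to scale, $K_t$ is the expected future loss after $t$ failures, given that the arm is good. (In Hu and Zou's notation it is $\delta\lambda H_{t+1}/\ell$.) Clearly $0<K_t\le\bar K:=\delta\lambda\gamma/(1-\delta)$. We call $w_t$ the *incentive* in period $t$.

For real $w$, put

$$
f(w)=\begin{cases}0,& w\le1,\\ \lambda^{-1}\ln w,& 1<w<e^{\lambda},\\ 1,& w\ge e^{\lambda},\end{cases}
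\qquad\quad
\psi(w)=\min_{a\in[0,1]}\left(\lambda a+we^{-\lambda a}\right).
$$

The minimum is attained at $a=f(w)$, because the derivative in $a$ has the sign of $e^{\lambda a}-w$. As a minimum of affine functions of $w$ with slopes in $[e^{-\lambda},1]$, the function $\psi$ satisfies

$$
0<\psi(w)-\psi(v)\le w-v\qquad\text{whenever } v<w. \tag{4}
$$

**Lemma 1 (Incentives)** *Along any optimal plan, for all $t\ge1$, we have $\alpha_t=f(w_t)$ and*

$$
w_t=\delta\lambda(\gamma-1)-(1-\delta)r_t+\delta\psi(w_{t+1}). \tag{5}
$$

**Proof.** Vary $a_t$ alone in (2). It enters the $t$-th term linearly, and the later terms only through the common factor $e^{-\lambda a_t}$ of $1/r_t,1/r_{t+1},\ldots$. Hence

$$
\frac{\partial C}{\partial a_t}(\boldsymbol\alpha)
=\delta^{t-1}\left(1+\frac1{r_{t-1}}-\frac{K_t}{r_t}\right)
=\frac{\delta^{t-1}}{r_t}\left(e^{\lambda\alpha_t}-w_t\right).
$$

This derivative is nonpositive if $\alpha_t>0$ and nonnegative if $\alpha_t<1$. Together these conditions say that $\alpha_t=f(w_t)$.

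Next, split off the first term of the sum in (3), and use $K_{t+1}=w_{t+1}+r_{t+1}$ and (1):

$$
\begin{aligned}
w_t+r_t&=\delta\lambda(\gamma-1+\alpha_{t+1})+\delta e^{-\lambda\alpha_{t+1}}K_{t+1}\\
&=\delta\lambda(\gamma-1)+\delta r_t+\delta\left[\lambda\alpha_{t+1}+w_{t+1}e^{-\lambda\alpha_{t+1}}\right].
\end{aligned}
$$

The bracket equals $\psi(w_{t+1})$ because $\alpha_{t+1}=f(w_{t+1})$. ■

Equation (5) expresses today's incentive as a term that falls with pessimism plus a discounted increasing function of tomorrow's incentive. The constraints $0\le a_t\le1$ have been absorbed into $f$ and $\psi$.

## 5 Optimal Allocation Plan

The following is Proposition 2 of Hu and Zou (2024a), without their Assumption 2. Their parts (ii) and (iii) are the cases $\tau=0$ and $\tau\ge1$, that is, $\alpha_1<1$ and $\alpha_1=1$.

**Proposition 1** *Under Assumption 1, every optimal plan has the following properties.*

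*(i) $\alpha_t>0$ for all $t\ge1$.*

*(ii) There is a finite $\tau\ge0$ such that $\alpha_t=1$ for $t\le\tau$ and $\alpha_t<1$ for $t>\tau$.*

*(iii) The sequence $(\alpha_t)_{t>\tau}$ decreases strictly to $0$ and satisfies*

$$
\alpha_t=\frac1\lambda\ln\frac{\delta\pi_{t-1}\left(1+\lambda(\gamma-1+\alpha_{t+1})\right)}{\delta\pi_{t-1}+1-\delta}\in(0,1). \tag{6}
$$

*(iv) The posteriors $\pi_t$ decrease strictly to $\pi_{\min}$.*

**Proof.** *The odds are bounded.* They rise in period $t$ only if $\alpha_t>0$, in which case $w_t>1$ and so $r_t<K_t\le\bar K$. Thus $r_t\le\max\{r_0,\bar K\}$ for all $t$. It follows that $(w_t)$ is bounded, that $r_t$ increases to a finite limit $r_\infty$, and, by (1), that $\alpha_t\to0$.

*The incentive falls.* Let $M=\sup_{t\geq1}\max\{w_{t+1}-w_t,0\}$, which is finite. By (5) and (4),

$$
\begin{aligned}
w_{t+1}-w_t&=\delta\left[\psi(w_{t+2})-\psi(w_{t+1})\right]-(1-\delta)(r_{t+1}-r_t)\\
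&\le\delta M-(1-\delta)(r_{t+1}-r_t).
\end{aligned} \tag{7}
$$

Hence $M\le\delta M$, so $M=0$. Now (7) gives $w_{t+1}\le w_t$, strictly if $\alpha_{t+1}>0$. In particular, $\alpha_t=f(w_t)$ is nonincreasing. Since it tends to $0$, (ii) follows.

*Exploration never stops.* Suppose $n$ is the first period with $\alpha_n=0$. All later allocations vanish too, so (3) gives

$$
w_t=\frac1{\pi_{\min}}-r_{n-1}\qquad\text{for every period } t\ge n-1.
$$

If $n>1$, then $\alpha_{n-1}=f(w_{n-1})=f(w_n)=0$, contrary to the choice of $n$. If $n=1$, then $w_1=1+1/\pi_{\min}-1/\pi_0>1$, contrary to $\alpha_1=0$. This proves (i), and shows that $w_t$ and $\pi_t$ decrease strictly.

*The recursion and the limit.* For $t>\tau$ we now have $0<\alpha_t<1$, so $w_t=e^{\lambda\alpha_t}$ and $\psi(w_t)=1+\lambda\alpha_t$. Thus $\alpha_t$ decreases strictly for $t>\tau$, and (5) becomes

$$
e^{\lambda\alpha_t}+(1-\delta)r_t=\delta\left(1+\lambda(\gamma-1+\alpha_{t+1})\right). \tag{8}
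$$

By (1), the left side equals $e^{\lambda\alpha_t}(\delta\pi_{t-1}+1-\delta)/\pi_{t-1}$, which gives (6). Letting $t\to\infty$ in (8) gives $1+r_\infty=1/\pi_{\min}$, that is, $\pi_t\to\pi_{\min}$. ■

The reason for never stopping can be read from (3). The incentive in a period depends only on the belief at the end of that period and on the allocations still to come. A last trial and the idle period after it would agree in both respects, so they would have to receive the same allocation.

Hu and Zou's Assumption 2 is equivalent to $\delta(1+\lambda\gamma)\ge e^{\lambda}$. When it fails, the plan simply has no full-time periods. Indeed, if $\tau\ge1$, then (5) gives $e^\lambda\le w_\tau<\delta(1+\lambda\gamma)$.

Proposition 1 holds for every optimal plan. The next result shows that there is only one. The same argument gives the directions of the comparative statics in the prior, $\delta$, and $\gamma$.[^2]

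**Proposition 2** *Consider two problems with the same $\lambda$, both satisfying Assumption 1, with $\pi_0\le\pi_0'$, $\delta\le\delta'$, and $\gamma\le\gamma'$. Let $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ be optimal plans for them.*

*(i) If the parameters coincide, then $\boldsymbol\alpha=\boldsymbol\alpha'$.*

*(ii) Otherwise $\alpha_1\le\alpha_1'$, strictly if $\alpha_1<1$.*

**Proof.** Solve (5) for $\psi(w_{t+1})$ in each problem and subtract:

$$
\psi(w_{t+1})-\psi(w'_{t+1})
=\frac{w_t-w_t'}{\delta}+\frac{1-\delta}{\delta}(r_t-r_t')+\left(\frac1\delta-\frac1{\delta'}\right)K_t'+\lambda(\gamma'-\gamma). \tag{9}
$$

Suppose $w_1\ge w_1'$. If $w_t\ge w_t'$ and $r_{t-1}\ge r'_{t-1}$, as is the case for $t=1$, then $\alpha_t\ge\alpha_t'$ and $r_t\ge r_t'$. All four terms on the right of (9) are then nonnegative, and (4) gives

$$
w_{t+1}-w'_{t+1}\ge\frac{w_t-w_t'}{\delta}\ge0.
$$

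By induction this holds for all $t$. Both incentive sequences are bounded, so $w_t=w_t'$ for all $t$. Hence $\boldsymbol\alpha=\boldsymbol\alpha'$, and all four terms in (9) vanish, which forces $\gamma=\gamma'$, $\delta=\delta'$, and $r_0=r_0'$.

For (i), label the two plans so that $w_1\ge w_1'$. For (ii), the argument above shows that $w_1<w_1'$. It remains to recall that $\alpha_1>0$ and that $f$ is nondecreasing, and strictly increasing on $[1,e^\lambda]$. ■

The proof of (i) uses only (1), the two relations in Lemma 1, and boundedness of the incentives. Any sequence $(a_t)_{t>\tau}$ in $(0,1)$ that obeys (1) and (6) has these properties with $w_t=e^{\lambda a_t}$. Therefore, given $\pi_\tau$, equation (6) and Bayes' rule determine the declining part of the optimal plan uniquely.

[^2]: Uniqueness and these three comparative statics are stated in Proposition 3 of Hu and Zou (2024a) for interior plans. That separate result also concerns finite horizons, differentiability, and dependence on $\lambda$, which we do not treat.
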